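# A Phase Transition in the Memory Capacity of Sparse Modern Hopfield Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sparse modern Hopfield models can hold far more noise-tolerant memories than dense ones, at any temperature and in any dimension. We consider the $\alpha$-entmax model with $M$ patterns, where $\alpha=1$ is softmax and $\alpha=2$ is sparsemax. We count the attractors that correct all noise up to a fixed fraction of the diameter of the memory set. This capacity has a phase transition at $\alpha=3/2$: it is $e^{\Theta(M)}$ above the transition and $e^{o(M^{2/3})}$ below it. If retrieval must converge at a fixed geometric rate, sparsemax is the only member of the family with capacity $e^{\Theta(M)}$, and softmax holds at most $e^{O(\log^3M)}$ memories. We also show that sparsemax holds $\binom M\kappa^{1-\varepsilon}$ noise-tolerant memories with $\kappa\ll M$ active patterns each, where $\binom M\kappa$ is an upper bound.

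## 1 Introduction

We study when sparsity increases the memory capacity of a modern Hopfield model.

The retrieval step of the modern Hopfield model is softmax attention [Ramsauer et al., 2021]. Hu et al. [2023] derive its energy from the convex conjugate of an entropy, and obtain a sparse model by using the Gini entropy. They ask whether sparsity provably improves capacity and noise robustness. Later work covers the whole entmax family and proves exact retrieval for $\alpha>1$ [Wu et al., 2024; Santos et al., 2024].

These results do not separate the capacities of the sparse and dense models. They assign one memory to each pattern, and at low temperature both models store any well-separated patterns on a sphere. However, the cost of a model is its number $M$ of patterns, or hidden neurons [Krotov and Hopfield, 2021], and an attractor can be a mixture of patterns. So $M$ patterns may hold many more than $M$ memories. Counting them raises three challenges.

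- **(C1) Upper Bounds at Every Temperature.** A separation needs an upper bound for all patterns, dimensions and temperatures. This includes energies that are almost flat.
- **(C2) Large Basins.** Exponentially many local minima are easy to create, but they are usually close together. Each memory needs a large ball free of other attractors.
- **(C3) Dependence on Sparsity.** Every $\alpha>1$ gives attention weights with exact zeros. Whether zeros alone help, and how the number of active patterns matters, has been unclear.

> How many noise-tolerant memories can $M$ patterns hold, and how does the answer depend on sparsity?

**Contributions.** The table gives our bounds on the logarithm of the capacity. The upper bounds hold for every fixed tolerance and rate. The lower bounds hold for some fixed tolerance and rate.

| Model | Unlimited retrieval time | Fixed geometric rate |
|---|---|---|
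| $\alpha=1$ (softmax) | $O(\sqrt M)$ | $O(\log^3M)$ |
| $1<\alpha<3/2$ | $O(M^{\max\{1/2,\,2-2/\alpha\}}\log M)$ | $O(M^{2-2/\alpha}\log M)$ |
| $\alpha=3/2$ | open | $O(M^{2/3}\log M)$ |
| $3/2<\alpha<2$ | $\Theta(M)$ | $O(M^{2-2/\alpha}\log M)$ |
| $\alpha=2$ (sparsemax) | $\Theta(M)$ | $\Theta(M)$ |

- We locate the phase transition at $\alpha=3/2$ (Theorem 3.1). In particular, exact zeros alone do not give exponential capacity.
- We show that only the Gini entropy of Hu et al. [2023] combines exponential capacity with fast retrieval in this family (Theorem 3.2).
- We determine the capacity of sparsemax in terms of the number $\kappa$ of active patterns (Theorem 3.3).

**Organization.** Section 2 defines the model and its capacity. Section 3 states the results with proof sketches, and Section 4 concludes. Appendix A discusses related work and limitations. Appendix B contains the full proofs, and Appendix C states the known results they use.

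**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $u_+=\max\{u,0\}$. The patterns are the columns of $\Xi=(\xi_1,\dots,\xi_M)\in\mathbb R^{d\times M}$, with $M\ge2$. Positive constants $c,C$ may change between lines and never depend on $M,d,\beta$ or $\Xi$. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2 Sparse Hopfield Models

### 2.1 Energy and Retrieval Dynamics

On the probability simplex, let $\Psi_1(p)=\sum_\mu p_\mu\log p_\mu$, and let $\Psi_\alpha(p)=\sum_\mu(p_\mu^\alpha-p_\mu)/(\alpha(\alpha-1))$ for $1<\alpha\le2$. For $\beta>0$, put $\phi(x)=\beta^{-1}\Psi_\alpha^\star(\beta\Xi^\top x)$, where $\star$ denotes the convex conjugate. The energy and the retrieval dynamics are
$$\mathcal H(x)=\tfrac12\|x\|^2-\phi(x),\qquad \mathcal T(x)=\nabla\phi(x)=\Xi\,p(x),$$
where $p(x)=\nabla\Psi^\star_\alpha(\beta\Xi^\top x)$. Since $\phi$ is convex, $\mathcal T$ never increases $\mathcal H$. Pattern $\mu$ is *active* at $x$ if $p_\mu(x)>0$.

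By rescaling $x$ and $\Xi$, we may take $\beta=1$ when $\alpha=1$, and $\beta=1/(\alpha-1)$ otherwise. For $\alpha>1$, put
$$q=\frac{\alpha}{\alpha-1},\qquad\psi(u)=\frac{u_+^q}q.$$
Thus $\alpha=3/2$ corresponds to $q=3$. After dropping an additive constant, Lagrange duality gives
$$\phi(x)=\max_p\Big[\langle\Xi p,x\rangle-\frac1\alpha\sum_\mu p_\mu^\alpha\Big]=\min_\tau\Big[\tau+\sum_\mu\psi(\langle\xi_\mu,x\rangle-\tau)\Big].\tag{2.1}$$
Let $\tau(x)$ be the minimizer, and call $u_\mu(x)=\langle\xi_\mu,x\rangle-\tau(x)$ the *scores*. Then $p_\mu=\psi'(u_\mu)$. The Jacobian of $\mathcal T$ is
$$J(x)=\sum_\mu s_\mu(\xi_\mu-\bar\xi)(\xi_\mu-\bar\xi)^\top,\qquad s_\mu=\psi''(u_\mu),\quad Z(x)=\sum_\mu s_\mu,\quad\bar\xi(x)=\frac{\sum_\mu s_\mu\xi_\mu}{Z(x)}.\tag{2.2}$$
For $q=2$, the map $\mathcal T$ is continuous and piecewise affine, and (2.2) holds almost everywhere. Replacing $\bar\xi$ in (2.2) by any other point increases the matrix in the semidefinite order. We write $H(x)=I-J(x)$ for the Hessian of the energy.

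**Remark 2.1.** In constructions, we may choose $\tau$ so that the weights $\psi'(u_\mu)$ sum to any $P_0>0$. The resulting map $\sum_\mu\xi_\mu\psi'(u_\mu)$ is the retrieval dynamics for the patterns $P_0\xi_\mu$ with $\beta=P_0^{-\alpha}/(\alpha-1)$.

### 2.2 Storage at Fixed Noise Tolerance

As in Hu et al. [2023, Definition 2.2], a memory must attract a whole ball. We do not require it to lie near a single pattern.

**Definition 2.1 (Stored Set and Capacity).** Let $\mathcal X\subset\mathbb R^d$ be a finite set of diameter $D>0$, and let $r=\rho D$.

- The set is *$\rho$-stored* if, for every $x\in\mathcal X$, the iterates of $\mathcal T$ converge to $x$ from every $y$ with $\|y-x\|\le r$.
- It is *$\rho$-stored at rate $\lambda<1$* if also $\|\mathcal T(y)-x\|\le\lambda\|y-x\|$ for these $y$.

The capacities $N_\alpha(M,\rho)$ and $N_\alpha(M,\rho,\lambda)$ are the largest sizes of such sets, over all $d$, all $\beta$ and all choices of at most $M$ patterns.

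**Lemma 2.1.** The points of a $\rho$-stored set are fixed points, more than $2r$ apart. They satisfy
$$\phi(x+z)\le\phi(x)+\langle x,z\rangle+\tfrac\lambda2\|z\|^2\qquad(x\in\mathcal X,\ \|z\|\le r),\tag{2.3}$$
with $\lambda=1$ if no rate is required. Moreover, $N_\alpha(M,\rho)\le(1+1/\rho)^M$.

*Proof.* Limits of orbits are fixed points, and the balls are disjoint. Energy descent gives $\mathcal H(x+z)\ge\mathcal H(x)$, which is (2.3) with $\lambda=1$. For $\lambda<1$, integrate $\nabla\phi-x$ along the segment from $x$ to $x+z$. Fixed points lie in the span of the patterns, so comparing volumes gives the last bound. ∎

For $\alpha<2$, the function $\phi$ is $C^2$. Hence (2.3) gives $H(x)\succeq(1-\lambda)I$ on $\mathcal X$.

## 3 Fundamental Limits of Memory Capacity

We treat three questions in turn.

- **(A)** Which entropies allow exponential capacity?
- **(B)** Which allow it together with fast retrieval?
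- **(C)** How does capacity depend on the number of active patterns?

All asymptotics are for $M\to\infty$ with $\alpha,\rho,\lambda$ fixed.

**Theorem 3.1 (Phase Transition).**

1. For $3/2<\alpha\le2$, there is $\rho_\alpha>0$ such that $\log N_\alpha(M,\rho)=\Theta(M)$ for every $0<\rho\le\rho_\alpha$.
2. For $1\le\alpha<3/2$ and every $\rho>0$,
$$\log N_\alpha(M,\rho)=O(M^\theta\log M),\qquad\theta=\max\Big\{\frac12,\ 2-\frac2\alpha\Big\}<\frac23.$$
For $\alpha=1$, the factor $\log M$ can be dropped.

*Proof Sketch.* For $\alpha>3/2$, a bounded number of patterns can form a row of equally spaced energy wells, with curvature bounded below far beyond the row. We place such a row along each direction of a random tight frame. By pigeonhole, exponentially many points are near the bottom of a well in every direction. Any noise vector of the allowed size disturbs few directions, so the energy stays strongly convex on a large ball.

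For $1<\alpha<3/2$, the function $\psi''$ is convex. Every pattern then has a destabilizing fourth-order effect, and only the scalar normalizer $\tau$ can offset it. Noise aimed at one pattern shows that this is possible in only $O(M^\theta)$ effective dimensions at each of $O(\log M)$ scales. The full proofs are in Appendices B.1, B.3 and B.5. ∎

**Theorem 3.2 (Capacity with Fast Retrieval).**

1. There are absolute constants $\rho>0$ and $\lambda<1$ with $\log N_2(M,\rho,\lambda)=\Theta(M)$.
2. For $1<\alpha<2$, $\rho>0$ and $\lambda<1$, we have $\log N_\alpha(M,\rho,\lambda)=O(M^{2-2/\alpha}\log M)$.
3. For $\rho>0$ and $\lambda<1$, we have $\log N_1(M,\rho,\lambda)=O(\log^3M)$.

*Proof Sketch.* For $\alpha=2$, the wells above have bounded curvature, which gives a uniform rate. For the upper bounds, the Jacobian has norm at most $\lambda$ at each memory, and at least $1$ somewhere between any two memories. So some score must change substantially between them. A covering argument bounds how many points can be separated in this way. The full proofs are in Appendices B.1, B.3 and B.4. ∎

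**Corollary 3.2.1 (Sparse versus Dense).** For large $M$, some sparsemax model with $M$ patterns stores a set at constant tolerance and rate with the following property. A softmax model storing equally many memories at any fixed tolerance and rate needs $\exp(\Omega(M^{1/3}))$ patterns.

For (C), let $N_2^{(\kappa)}(M,\rho)$ be the sparsemax capacity when every memory has exactly $\kappa$ active patterns.

**Theorem 3.3 (Sparsity-Dependent Capacity).** For every $\varepsilon\in(0,1)$, there are $\rho>0$ and $B_0$ such that, for all $\kappa\ge1$ and $M\ge B_0\kappa$,
$$\binom M\kappa^{1-\varepsilon}\le N_2^{(\kappa)}(M,\rho)\le\binom M\kappa.$$

*Proof Sketch.* Each active set carries at most one memory. Conversely, we hash $\kappa$-sparse vectors with an expander and keep the most frequent hash value. We choose the patterns so that retrieval is projected gradient descent on a quadratic function that enforces this value. The full proof is in Appendix B.6. ∎

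## 4 Conclusion

At fixed noise tolerance, the entropy decides how many memories a given number of patterns can hold. Exponential capacity is possible above $\alpha=3/2$ and impossible below it. For $\alpha\in[1,2]$, it is compatible with a fixed convergence rate only for sparsemax. This advantage of the sparse model cannot be removed by changing the temperature or the dimension of the dense model.

# Appendix

## A Related Works and Limitations

**Capacity of Modern Hopfield Models.** Ramsauer et al. [2021], Hu et al. [2023, 2024] and Lucibello and Mézard [2024] study capacity as a function of $d$, with one memory per pattern. The comparison of sparse and dense capacity in Hu et al. [2023] is a comparison of two lower bounds. Santos et al. [2024] also retrieve combinations of patterns, by replacing the simplex with a structured polytope. We keep the simplex.

**More Memories than Patterns.** The closest work is Kafraj et al. [2026], who obtain $2^M$ fixed points from $M$ threshold units and analyze Gaussian noise. Neighboring memories there differ in one hidden unit, so the worst-case relative tolerance vanishes as $M$ grows. Hoover et al. [2025] study additional minima of a different, compactly supported energy. Quadratic forms on the simplex can have exponentially many local optima [Bomze et al., 2018]; that count places no condition on basins.

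**Borrowed Ideas.** Robust storage of very many states in binary networks is due to Hillar and Tran [2014] and Chaudhuri and Fiete [2017], the latter using expander codes. Our periodic wells are related to grid codes [Sreenivasan and Fiete, 2011], and we find their centers by Dirichlet's pigeonhole argument. Theorem 3.3 uses the geometry of linear programming decoding [Feldman et al., 2007; Berinde et al., 2008]. The exponent $2/q$ arises as it does for Euclidean sections of $\ell_q^M$ [Figiel et al., 1977]. Appendix B.3 uses Maurey's sampling argument.

### A.1 Limitations

We do not settle $\alpha=3/2$ with unlimited retrieval time, and we do not claim that the sublinear exponents are optimal.

The lower bounds use designed patterns, so the memories form a code and are not arbitrary data. The tolerances we obtain are very small, and the rate in Theorem 3.2(1) is close to $1$. These constructions therefore need repeated applications of the attention layer.

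## B Proofs of Main Text

Symbols introduced in a subsection are local to it, except those of Lemma B.2.

### B.1 Theorem 3.1(1) and Theorem 3.2(1)

The upper bounds are in Lemma 2.1. For the lower bounds, $2\le q<3$. We first build the wells.

**Lemma B.1.** There are $a\in(0,1/4]$ and $K\ge1$, depending only on $q$, with the following property. For every integer $L\ge1$ and every $\eta>0$, there is an integer $m$ such that, for every $\Theta\ge L+1$, we can choose $\Lambda\ge1$, $\eta_1>0$ and $(\zeta_l,c_l)_{l\le m}$ for which every function
$$g(t)=\Lambda t-\sum_{l\le m}\zeta_l(\zeta_lt+c_l+\varepsilon_l)_+^{q-1},\qquad|\varepsilon_l|\le\eta_1,$$
satisfies:

- (W1) $g'(t)\ge-K$ for $|t|\le\Theta$;
- (W2) $g'(t)\ge1$ if $|t|\le L+1$ and $\operatorname{dist}(t,\mathbb Z)\le a$;
- (W3) $|g(t)|\le K\eta$ if $|t|\le L$ and $\operatorname{dist}(t,\mathbb Z)\le\eta$.

For $q=2$, derivatives are taken where they exist, and no choice depends on $\Theta$.

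*Proof.* For $q=2$, take $\Lambda=4L+9$ and
$$g(t)=\Lambda t-2\sum_{i=-L-2}^{L+1}\big[(t-i-\tfrac14)_+-(i+\tfrac34-t)_+\big].$$
This function is odd. Its slope is $-1$ on the intervals $(i+\frac14,i+\frac34)$ in the sum, and $1$ elsewhere. So it vanishes at the integers in $[-L,L]$. The properties hold with $a=1/8$ and $K=2$, also after small shifts of the breakpoints.

Now let $\gamma=q-2\in(0,1)$, and put $h_U(t)=2U^\gamma-|U-t|^\gamma-|U+t|^\gamma$. Differentiating twice gives
$$\gamma(1-\gamma)U^{\gamma-2}t^2\le h_U(t)\le CU^{\gamma-2}t^2\qquad(|t|\le U/2).$$
Therefore
$$F_R(t)=\sum_{|i|\le R}\big(|t-i|^\gamma-|i|^\gamma\big)=|t|^\gamma-\sum_{i=1}^Rh_i(t)$$
converges locally uniformly to a continuous function $F$ with $F(0)=0$. This function has period $1$, because
$$F_R(t+1)-F_R(t)=|t+1+R|^\gamma-|t-R|^\gamma\to0.$$
It is strictly concave on $[0,1]$. Hence $F\ge0$ and $\bar F=\int_0^1F>0$.

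For some $C_0$ and all real $t$,
$$F_R(t)\le\max F+C_0R^{\gamma-1}t^2.\tag{B.1}$$
For $|t|\le R/2$, this follows from $F_R-F=\sum_{i>R}h_i$. For $|t|>R/2$, it follows from $F_R(t)\le(2R+1)|t|^\gamma$.

Let $U=2\Theta$, and choose $w$ with $w\gamma(1-\gamma)U^{\gamma-2}=C_0R^{\gamma-1}$. Define $g$ by $g(0)=0$ and
$$g'=(4/\bar F)\,(\bar F-F_R+wh_U).$$
Then $g'(t)=\Lambda-\sum_lw_l|t-t_l|^\gamma$, with positive weights placed symmetrically about $0$. So $g$ has the required form, with $m=4R+6$ and $\varepsilon_l=0$.

Put $K=2+4\max F/\bar F$. By (B.1), $g'\ge2-K$ on $[-\Theta,\Theta]$.

As $R\to\infty$, $g'$ converges to $(4/\bar F)(\bar F-F)$ on $[-L-1,L+1]$, uniformly in $t$ and $\Theta$. The limit is periodic, has mean zero, has absolute value at most $K-2$, and equals $4$ at the integers. Choose $a$ so that the limit is at least $3$ within distance $a$ of the integers. Choose $R$ so that the error is at most $\min\{1,\eta/L\}$.

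Then (W1)–(W3) hold with slack, and $\Lambda\ge g'(0)\ge1$. Uniform continuity provides $\eta_1$. ∎

**The frame.** There is $\delta=\delta(K)>0$ with the following property. For large $n$ and $k=\lceil\delta n\rceil$, some $A\in\mathbb R^{n\times k}$ with rows $a_j$ satisfies
$$A^\top A=I,\qquad\sum_{j\in\mathcal I}a_ja_j^\top\preceq\frac{I}{2(K+1)}\quad\text{whenever }|\mathcal I|\le k.\tag{B.2}$$
Indeed, let $G$ be an $n\times k$ Gaussian matrix. By Fact C.1 and a union bound, with positive probability its least singular value is at least $\sqrt n/2$ and every submatrix of $k$ rows has norm at most $C\sqrt{k\log(en/k)}$. Take $A=G(G^\top G)^{-1/2}$.

**The centers.** Put $r_0=\frac a2\sqrt{\delta n}$ and $\eta=a\sqrt\delta/(100K)$.

By Fact C.2, the set $\{y\in\mathbb R^k:\|Ay\|_\infty\le L/2\}$ has volume at least $L^k$. A ball of radius $\sqrt n$ has volume at most $(2\pi en/k)^{k/2}$. So a maximal $\sqrt n$-separated subset has at least $(L\sqrt{\delta/18})^k$ points.

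Sort these points by $Ay\bmod\mathbb Z^n$ into $\lceil1/\eta\rceil^n$ boxes of side at most $\eta$. If the constant $L$ is large, some box receives at least $2^n$ points. Subtract one of them from all of them. We obtain a $\sqrt n$-separated set $\mathcal C$ with $|\mathcal C|\ge2^n$ and
$$|\langle a_j,c\rangle|\le L,\qquad\operatorname{dist}(\langle a_j,c\rangle,\mathbb Z)\le\eta\qquad(c\in\mathcal C,\ j\le n).$$

Apply Lemma B.1 with $\Theta=L+1+r_0$, and let $g_1,\dots,g_n$ be any of its functions. If $c\in\mathcal C$ and $\|y-c\|\le r_0$, at most $\delta n$ indices have $|\langle a_j,y-c\rangle|>a/2$. Thus (W1)–(W3) and (B.2) give
$$\sum_jg_j'(\langle a_j,y\rangle)\,a_ja_j^\top\succeq\tfrac12I,\qquad\Big\|\sum_jg_j(\langle a_j,c\rangle)\,a_j\Big\|\le K\eta\sqrt n.\tag{B.3}$$

**The patterns.** For $\mu=(j,l)$, put $v_\mu=\Lambda^{-1/q}\zeta_la_j$ and $b_\mu=\Lambda^{-1/q}c_l$. Let $\eta_2=\frac14\min\{1,\Lambda^{-1/q}\eta_1\}$. For any errors $|\varepsilon_\mu|\le3\eta_2$, there are functions $g_j$ from Lemma B.1 with
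$$\sum_\mu v_\mu\,\psi'(\langle v_\mu,y\rangle+b_\mu+\varepsilon_\mu)=y-\Lambda^{-1}\sum_jg_j(\langle a_j,y\rangle)\,a_j.\tag{B.4}$$
It remains to keep $\tau$ nearly constant and to supply the biases $b_\mu$.

Let $S$ be the maximum of $\sum_\mu\psi'(\langle v_\mu,y\rangle+b_\mu+1)$ over all $y$ within $r_0$ of $\mathcal C$. For $q=2$, we have $S=O(n)$. Add $m_0$ *anchor* indices with $v_\mu=0$ and $b_\mu=U_0\ge1$, chosen so that
$$m_0\big[\psi'(U_0)-\psi'(U_0-\eta_2)\big]\ge S.$$
For $q>2$, one anchor with large $U_0$ suffices. For $q=2$, take $U_0=1$ and $m_0=O(n)$.

Use Remark 2.1 with $P_0=m_0\psi'(U_0)$. For a large $\Gamma$, define the $mn+m_0=O(n)$ patterns
$$\xi_\mu=\big(v_\mu,\ \Gamma/P_0+b_\mu/\Gamma\big)\in\mathbb R^{k+1}.$$

**Retrieval.** Fix $c\in\mathcal C$, and let $x=(y,\Gamma+w)$ be within $r_0$ of $x_c=(c,\Gamma)$. Up to a common term that we absorb into $\tau$,
$$\langle\xi_\mu,x\rangle=\langle v_\mu,y\rangle+b_\mu+b_\mu w/\Gamma.$$
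For large $\Gamma$, the last term is at most $\eta_2$ in absolute value. The total weight is then at least $P_0$ at $\tau=-\eta_2$, and at most $P_0$ at $\tau=2\eta_2$. So $\tau(x)\in[-\eta_2,2\eta_2]$, and the scores at $x$ have the form used in (B.4).

Bound $J(x)$ by replacing $\bar\xi$ in (2.2) with $(0,\Gamma/P_0)$. The upper left block of this bound is $\sum_\mu s_\mu v_\mu v_\mu^\top$. This is the derivative of (B.4) with the errors held fixed, so by (B.3) it is at most $(1-\frac1{2\Lambda})I$. The other entries tend to zero uniformly as $\Gamma\to\infty$. Hence, for large $\Gamma$,
$$0\preceq J(x)\preceq\lambda I,\qquad\lambda=1-\frac1{4\Lambda}.$$
The last coordinate of $\mathcal T(x_c)$ is $\Gamma+O(1/\Gamma)$. Together with (B.3) and (B.4), this gives
$$\|\mathcal T(x_c)-x_c\|\le2K\eta\sqrt n/\Lambda\le(1-\lambda)r_0/2.$$

So $\mathcal T$ has a fixed point within $r_0/2$ of $x_c$, and it contracts the ball of radius $r_0/2$ around that point at rate $\lambda$. These fixed points are distinct, there are at least $2^n$ of them, and their diameter is at most $(2L+1)\sqrt n$. They are therefore $\rho_\alpha$-stored with $\rho_\alpha=a\sqrt\delta/(8L+4)$.

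This proves Theorem 3.1(1). For $q=2$, the rate $\lambda$ does not depend on $n$, which proves Theorem 3.2(1). ∎

### B.2 A Covering Lemma

The upper bounds use only the conclusions of Lemma 2.1. For $\alpha>1$, delete the patterns that are inactive at every memory. This can only lower $\phi$, and it leaves $\phi$ and $\mathcal T$ unchanged on $\mathcal X$. So those conclusions remain true.

Define the seminorm $\|z\|_*=\max_{\mu,\nu}\langle\xi_\mu-\xi_\nu,z\rangle$. The difference $\tau(y)-\tau(x)$ lies between the least and the greatest of the numbers $\langle\xi_\mu,y-x\rangle$. Hence
$$|u_\mu(y)-u_\mu(x)|\le\|y-x\|_*\qquad\text{for all }x,y,\mu.\tag{B.5}$$

**Lemma B.2.** Let $1<\alpha<2$ and $0<\varepsilon<1$, and put $\omega=\varepsilon(r^2/M)^{1/q}$. Then $\mathcal X$ can be partitioned into at most $\exp(C\varepsilon^{-2}M^{2/q}\log M)$ *cells*, each of $\|\cdot\|_*$-diameter at most $\omega$.

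*Proof.* Let $\mu$ be active at $x\in\mathcal X$, and write $p=p(x)$. Let $p'=(1-\eta)p+\eta\mathbf 1_\mu$, where $\mathbf 1_\mu$ is the $\mu$th unit vector and $0<\eta\le1$.

Put $f(p)=\frac1\alpha\sum_\nu p_\nu^\alpha$. Since $|s^{\alpha-1}-t^{\alpha-1}|\le|s-t|^{\alpha-1}$ for $s,t\ge0$,
$$f(p')-f(p)-\langle\nabla f(p),p'-p\rangle\le\sum_\nu|p'_\nu-p_\nu|^\alpha\le2\eta^\alpha.$$
On the support of $p$, we have $\langle\xi_\nu,x\rangle=\tau(x)+p_\nu^{\alpha-1}$. Insert $p'$ in the maximum in (2.1) at $x+z$, and apply (2.3). This gives
$$\eta\langle\xi_\mu-x,z\rangle\le2\eta^\alpha+\tfrac12\|z\|^2\qquad(\|z\|\le r).$$
Take $z$ in the direction of $\xi_\mu-x$ with length $s=\min\{r,1\}$, and take $\eta=s^{2/\alpha}$. We obtain $\|\xi_\mu-x\|\le3s^{2/q-1}$.

If $r>3$, no two memories share an active pattern. Then $|\mathcal X|\le M$, and we use singletons as cells.

If $r\le3$, the set of patterns has diameter at most $Cr^{2/q-1}$. So a standard Gaussian vector $g$ satisfies $\mathbb E\|g\|_*\le Cr^{2/q-1}\sqrt{\log M}$. Apply Fact C.3 to a ball of radius $D=r/\rho$ containing $\mathcal X$. ∎

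### B.3 The Dense Case of Theorems 3.1 and 3.2

Here $J(x)$ is the covariance of $\xi_\mu$ under $\mu\sim p(x)$. Inequality (2.3) gives
$$\mathbb E_{\mu\sim p(x)}\exp\langle\xi_\mu-x,z\rangle\le\exp(\|z\|^2/2)\qquad(\|z\|\le r).\tag{B.6}$$

**A sampling bound.** Let $s=\min\{r,1\}$. Keeping one term in (B.6) gives $s\|\xi_\mu-x\|\le\frac12+\log(1/p_\mu)$. Hence $\mathbb E\|\xi_\mu-x\|^2\le Cs^{-2}\log^2M$.

By averaging independent samples from $p(x)$, each memory is within $r$ of an average of $\lceil Cs^{-4}\log^2M\rceil$ patterns. Distinct memories have distinct such averages. Therefore
$$\log|\mathcal X|\le Cs^{-4}\log^3M.\tag{B.7}$$

**Two memories.** For $x,y\in\mathcal X$, put $\Delta=y-x$, $p=p(x)$, $p'=p(y)$ and $e_\mu=\log(p'_\mu/p_\mu)$. The relative entropies $k=-\sum p_\mu e_\mu$ and $k'=\sum p'_\mu e_\mu$ are nonnegative, and their sum is $\|\Delta\|^2$. The logarithmic mean is at most the arithmetic mean, so
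$$2\|\Delta\|^2=2\sum_\mu(p'_\mu-p_\mu)e_\mu\le\sum_\mu(p_\mu+p_\mu')e_\mu^2=\Delta^\top\big(J(x)+J(y)\big)\Delta+k^2+k'^2.$$
Consequently,
$$\Delta^\top\big(H(x)+H(y)\big)\Delta\le\|\Delta\|^4.\tag{B.8}$$
At rate $\lambda$, this forces $D^2\ge2(1-\lambda)$. Then $s$ is bounded below, and (B.7) proves Theorem 3.2(3).

**Unlimited time.** By (B.7), we may assume $r\le\rho^2/3$. Fix $x\in\mathcal X$. Let $\Pi$ project onto the eigenspaces of $H(x)$ with eigenvalue at most $4r^2/\rho^4<1/2$.

By (B.8), $\|(I-\Pi)(y-x)\|\le r/2$ for all $y\in\mathcal X$. So the projected memories are more than $r$ apart, and $|\mathcal X|\le(1+2/\rho)^{\operatorname{rank}\Pi}$.

Averaging (B.6) over $\pm z$ gives
$$\mathbb E\langle\xi_\mu-x,z\rangle^4\le12z^\top H(x)z+6\|z\|^4.$$
Take $z$ of length $r$ in the direction of $\Pi(\xi_\mu-x)$. This yields $p_\mu\|\Pi(\xi_\mu-x)\|^4\le C$ for each $\mu$. Hence
$$\tfrac12\operatorname{rank}\Pi\le\operatorname{tr}(\Pi J(x))=\sum_\mu p_\mu\|\Pi(\xi_\mu-x)\|^2\le C\sum_\mu\sqrt{p_\mu}\le C\sqrt M.$$
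This proves Theorem 3.1(2) for $\alpha=1$. ∎

### B.4 Theorem 3.2(2)

Suppose a cell of Lemma B.2 contains $x\ne y$, and put $\Delta=y-x$. Choose $\eta>0$ with $(1+\eta)\lambda<1$. By (B.5), for $0\le t\le1$,
$$s_\mu(x+t\Delta)\le(1+\eta)s_\mu(x)+C_\eta\omega^{q-2}.$$
Also $|\langle\xi_\mu-\bar\xi(x),\Delta\rangle|\le\omega$. Use $\bar\xi(x)$ as the center in (2.2) along the whole segment. Since $x$ and $y$ are fixed points,
$$\|\Delta\|^2=\int_0^1\Delta^\top J(x+t\Delta)\Delta\,dt\le(1+\eta)\lambda\|\Delta\|^2+C_\eta M\omega^q.$$
But $M\omega^q=\varepsilon^qr^2$ and $\|\Delta\|>2r$. For a small constant $\varepsilon$, this is a contradiction. So every cell is a singleton, and the bound follows from $2/q=2-2/\alpha$. ∎

### B.5 Theorem 3.1(2) for $1<\alpha<3/2$

Here $q>3$ and $\theta=2/\min\{q,4\}$. By Lemma B.2, it suffices to show that, for a small constant $\varepsilon$, each cell has at most $\exp(CM^\theta\log M)$ points.

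We first choose a small constant $\vartheta>0$, and then choose $\varepsilon$. The constants $c,C$ in Steps 1–3 depend only on $q$.

**Step 1: Heavy patterns.** Fix a cell with at least two points, and a point $x_0$ in it. Put $Z=Z(x_0)$, and define $u_*>0$ by
$$Mu_*^{q-2}=\vartheta Z.$$
Call $\mu$ *heavy* if $u_\mu(x_0)\ge u_*$, and *light* otherwise.

Any two fixed points satisfy
$$\|y-x\|^2=\sum_\mu\big(p_\mu(y)-p_\mu(x)\big)\big(u_\mu(y)-u_\mu(x)\big).\tag{B.9}$$
Applied to $x_0$ and another point of the cell, this gives $4r^2\le C(Z\omega^2+M\omega^q)$. Since $M\omega^q=\varepsilon^qr^2$, for small $\varepsilon$ we obtain $(u_*/\omega)^{q-2}\ge c\vartheta\varepsilon^{-q}$. So $\delta:=\omega/u_*$ can be made as small as we wish after $\vartheta$ is fixed.

At every $x$ in the cell, heavy scores are then within a factor $2$ of their values at $x_0$, and light scores are at most $2u_*$. Light patterns contribute at most $C\vartheta Z$ to $Z(x)$. Thus
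$$Z(x)\asymp\sum_{\rm heavy}u_\mu(x)^{q-2}\asymp Z.$$
For heavy $\mu$, put $a_\mu=u_\mu(x_0)^{q-3}$. On the cell, define
$$\mathsf d(x,y)^2=\sum_{\rm heavy}a_\mu\big(u_\mu(y)-u_\mu(x)\big)^2.$$
Then
$$\sum_{\rm heavy}a_\mu\le CZ/u_*,\qquad\mathsf d(x,y)^2\le C\delta^2Zu_*.\tag{B.10}$$

**Step 2: The energy is flat in the direction of another memory.** Let $x\ne y$ lie in the cell, and put $\Delta=y-x$. For each $\mu$, abbreviate
$$u=u_\mu(x),\quad u'=u_\mu(y),\quad e=u'-u,\quad w=\max\{u,u',0\},\quad m=\min\{|e|,w\}.$$
Define
$$\begin{aligned}P_\mu&=(\psi'(u')-\psi'(u))\,e&&\asymp w^{q-2}|e|m,\\R_\mu&=(\psi''(u')-\psi''(u))\,e&&\asymp w^{q-3}|e|m,\\E_\mu&=\tfrac12(\psi''(u)+\psi''(u'))\,e^2-P_\mu&&\asymp w^{q-4}e^2m^2.\end{aligned}$$
All three vanish if $w=0$ or $e=0$. To check the estimates otherwise, scale to $w=1$. Each ratio of the two sides is then positive and continuous in $|e|\in(0,\infty)$, with finite positive limits at both ends. For $E_\mu$, this uses $q>3$. The quantity $E_\mu/e^2$ is the trapezoid-rule error for the mean of $\psi''$, which is convex and has $\psi''''(1)>0$.

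Let $E=\sum E_\mu$ and $R=\sum R_\mu$. There is a number $\sigma=\sigma(x,y)$, independent of $\mu$, with
$$u_\mu(y)-u_\mu(x)=\langle\xi_\mu-\bar\xi(x),\Delta\rangle-\sigma.\tag{B.11}$$
The weights sum to $1$ at both points, and $\psi'$ is convex. Hence
$$Z(x)\sigma=-\sum_\mu\psi''(u)e=\sum_\mu\big[\psi'(u')-\psi'(u)-\psi''(u)e\big]\ge0.$$
Likewise $\sigma'=\sigma(y,x)\ge0$, and $Z(x)\sigma+Z(y)\sigma'=R$.

By (B.11), $\sum_\mu\psi''(u)e^2=\Delta^\top J(x)\Delta+Z(x)\sigma^2$, and similarly at $y$. By (B.9), $\sum P_\mu=\|\Delta\|^2$. Therefore
$$2E+\Delta^\top\big(H(x)+H(y)\big)\Delta=Z(x)\sigma^2+Z(y)\sigma'^2\le CR^2/Z.\tag{B.12}$$

Since $R_\mu^2\le Cw^{q-2}E_\mu$, Cauchy–Schwarz and (B.12) give
$$\sum_{\rm light}R_\mu\le C\sqrt{\vartheta ZE}\le C\sqrt\vartheta\,R.$$
For small $\vartheta$, it follows that $R\le2\sum_{\rm heavy}R_\mu\le C\,\mathsf d(x,y)^2$. Thus
$$0\le\sigma(x,y)\le C\,\mathsf d(x,y)^2/Z,\qquad\Delta^\top H(x)\Delta\le C\,\mathsf d(x,y)^4/Z.\tag{B.13}$$

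We also compare $\mathsf d$ with the Euclidean distance. We have $P_\mu\asymp wR_\mu$ and $w\le CZ^{1/(q-2)}\le CMu_*/\vartheta$. So
$$c\,u_*\mathsf d(x,y)^2\le\|\Delta\|^2\le C(M/\vartheta)\,u_*\mathsf d(x,y)^2.\tag{B.14}$$

**Step 3: Stability bounds the fourth-order terms.** Let $\mathcal Y$ be a subset of the cell with squared $\mathsf d$-diameter $b>0$. Fix $x\in\mathcal Y$, and write $u_\mu=u_\mu(x)$. Put
$$e_\mu(z)=\langle\xi_\mu-\bar\xi(x),z\rangle,\qquad B(z)=\sum_{\rm heavy}a_\mu e_\mu(z)^2,\qquad\mathcal E=b^2/Z.$$
By (B.10), $\mathcal E\le C\delta^4Zu_*^2$. Consider the ellipsoid
$$\mathcal K=\Big\{z:\ \frac{\|z\|^2}{r^2}+\frac{z^\top H(x)z}{\mathcal E}+\frac{B(z)}b\le1\Big\}.$$
Define the nonnegative functions
$$\begin{aligned}Q(u,e)&=\psi(u+e)+\psi(u-e)-2\psi(u)-\psi''(u)e^2,\\S(u,e)&=\psi'(u+e)-\psi'(u)-\psi''(u)e.\end{aligned}$$
Put $v=(u+|e|)_+$. For $u\ge0$, scaling to $v=1$ shows that
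$$Q(u,e)\asymp e^4v^{q-4},\qquad S(u,e)\le Ce^2v^{q-3}.\tag{B.15}$$
For $u<0$, we have $Q=v^q/q$ and $S\le v^{q-1}$. So $S^2\le Cv^{q-2}Q$ in all cases, and $Q\ge cv^q$ whenever $|e|\ge u$.

We claim that
$$\mathcal Q(z):=\sum_\mu Q(u_\mu,e_\mu(z))\le C\mathcal E\qquad\text{for all }z\in\mathcal K.\tag{B.16}$$
We first prove this under the extra assumption $\mathcal Q=\mathcal Q(z)\le\vartheta Zu_*^2$.

Let $S_\pm=\sum_\mu S(u_\mu,\pm e_\mu)$. Heavy indices with $|e_\mu|\le u_\mu$ contribute at most $Cb$. Every other index has $v_\mu\le4u_*$ or $|e_\mu|\ge u_\mu$. The sum of $v_\mu^{q-2}$ over these other indices is therefore at most
$$C\vartheta Z+C\mathcal Q/u_*^2\le C\vartheta Z.$$
By Cauchy–Schwarz,
$$S_\pm\le Cb+C\sqrt{\vartheta Z\mathcal Q}\le C(\delta^2+\vartheta)Zu_*.\tag{B.17}$$

By (2.1),
$$\phi(x\pm z)=\tau(x)\pm\langle\bar\xi(x),z\rangle+\min_tG_\pm(t),\qquad G_\pm(t)=t+\sum_\mu\psi(u_\mu\pm e_\mu-t).$$
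Since $\sum_\mu s_\mu e_\mu=0$, we have $G_\pm'(0)=-S_\pm$. For $t\ge0$, convexity of $\psi''$, Cauchy–Schwarz and (B.10) give
$$G_\pm''(t)\ge\sum_{\rm heavy}\big[\psi''(u_\mu)-Ca_\mu(|e_\mu|+t)\big]\ge cZ-C\delta Z-CZt/u_*.$$
So $G''_\pm\ge c_1Z$ on $[0,c_1u_*]$, for some $c_1>0$ depending only on $q$. For small $\vartheta$ and $\delta$, (B.17) puts the minimizer in this interval. Hence $\min G_\pm\ge G_\pm(0)-CS_\pm^2/Z$.

Adding (2.3) for $z$ and $-z$ now gives
$$\|z\|^2\ge\phi(x+z)+\phi(x-z)-2\phi(x)\ge z^\top J(x)z+\mathcal Q-C(S_+^2+S_-^2)/Z.$$
Using $z^\top H(x)z\le\mathcal E$ and (B.17), we obtain $\mathcal Q\le C\mathcal E+C\vartheta\mathcal Q$. For small $\vartheta$, this yields $\mathcal Q\le C\mathcal E$.

Finally, $C\mathcal E<\vartheta Zu_*^2$ for small $\delta$. So $\mathcal Q$ takes no value in the nonempty interval $(C\mathcal E,\vartheta Zu_*^2]$ on $\mathcal K$. Since $\mathcal Q$ is continuous, $\mathcal K$ is connected and $\mathcal Q(0)=0$, this proves (B.16).

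**Step 4: Halving the diameter.** Constants may now depend on $\rho$. For heavy $\mu$, put
$$m_\mu=\max_{z\in\mathcal K}e_\mu(z),\qquad t_\mu=m_\mu/u_\mu,\qquad y_\mu=\mathcal E/u_\mu^q.$$
For small $\delta$, we have $y_\mu\le C\delta^4M/\vartheta\le M$. By (B.15) and (B.16), $t_\mu^4(1+t_\mu)^{q-4}\le Cy_\mu$. Hence
$$t_\mu^2\le C\max\{y_\mu^{1/2},y_\mu^\theta\}\le CM^{\theta-1/2}y_\mu^{1/2}.$$
Summing and using Cauchy–Schwarz,
$$\sum_{\rm heavy}a_\mu m_\mu^2\le CM^{\theta-1/2}\sqrt{\mathcal E}\sum_{\rm heavy}u_\mu^{(q-2)/2}\le CM^\theta\sqrt{\mathcal EZ}=CM^\theta b.\tag{B.18}$$
The left side equals $\mathbb EB(g)$, where $g$ is a standard Gaussian vector for the inner product whose unit ball is $\mathcal K$.

For $y\in\mathcal Y$, (B.10) and (B.13) give
$$\sigma(x,y)^2\sum_{\rm heavy}a_\mu\le C\delta^2b\le b/64.$$
By (B.11), it follows that
$$\big|\mathsf d(y,y')-\sqrt{B(y-y')}\big|\le\sqrt b/4\qquad(y,y'\in\mathcal Y).$$
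Together with (B.13) and $\|y-x\|\le r/\rho$, this shows $\mathcal Y-x\subset C\mathcal K$.

By Fact C.3 and (B.18), $C\mathcal K$ is covered by $\exp(CM^\theta)$ sets of diameter at most $\sqrt b/4$ in the seminorm $\sqrt B$. So $\mathcal Y$ splits into at most $\exp(CM^\theta)$ parts, each with at most half its $\mathsf d$-diameter.

By (B.14) and $2r<\|\Delta\|\le r/\rho$, the values of $\mathsf d^2$ on distinct points of the cell differ by a factor $O(M)$. After $O(\log M)$ rounds of splitting, all parts are singletons. The cell therefore has at most $\exp(CM^\theta\log M)$ points. ∎

### B.6 Theorem 3.3

**Upper bound.** For $\alpha=2$, the fixed points with a given active set are described by linear equations and inequalities, so they form a convex set. A memory is an isolated fixed point. Hence each active set carries at most one memory.

**The code.** Let $B=\lfloor M/\kappa\rfloor$, and split $n=\kappa B$ coordinates into $\kappa$ blocks of size $B$. There are $B^\kappa$ binary vectors with exactly one $1$ in each block.

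For a small constant $\delta>0$, take $A$ from Fact C.4 with $s=\lfloor\delta\kappa\rfloor$. If $s=0$, take $A=0$. Put $\ell=C\log(2B/\delta)$. For each of our binary vectors $c$, the vector $Ac$ has at most $\delta\kappa\ell$ nonnegative integer entries, with sum at most $\kappa\ell$ (or is zero). So $Ac$ takes at most $\exp(\delta\kappa\ell\log(2e/\delta))$ values.

Choose $\delta$ small and then $B_0$ large, so that this number is at most $B^{\varepsilon\kappa/2}$. Recall that $\binom M\kappa\le(e(B+1))^\kappa$. For large $B_0$, some value $h$ is therefore shared by a set $\mathcal C$ with
$$|\mathcal C|\ge B^{(1-\varepsilon/2)\kappa}\ge\binom M\kappa^{1-\varepsilon}.$$

**The quadratic form.** Let $\Sigma=\{p\ge0:\sum_ip_i=\kappa\}$, and write $\bar p=\kappa^{-1}\sum_ip_i$. Let $W$ be the linear map whose outputs are each block sum minus $\bar p$, followed by $Ap-\bar ph$. Then $Wc=0$ for $c\in\mathcal C$.

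Put $Q=KW^\top W-I$ and $r_1=\sqrt{\delta\kappa}/8$. We claim that, for large $K$,
$$\langle Qp,p-c\rangle\ge\tfrac12\|p-c\|^2\qquad(c\in\mathcal C,\ p\in\Sigma,\ \|p-c\|\le r_1).\tag{B.19}$$
Write $v=p-c$. Let $o_j$ be the mass of $p$ in block $j$ outside the support of $c$, and let $o=\sum_jo_j=-\langle c,v\rangle$. Then (B.19) is equivalent to
$$K\|Wv\|^2+o-\tfrac32\|v\|^2\ge0.$$

If every $o_j\le1/6$, then
$$\|v\|^2\le3\sum_jo_j^2+2\|Wv\|^2\le o/2+2\|Wv\|^2,$$
and $K\ge4$ suffices.

Next suppose $Wv=0$. Then $Av=0$, $\|v\|_\infty\le1$ and $\|v\|_1=2o$. At most $s$ entries of $v$ exceed $1/8$ in absolute value. By Fact C.4,
$$\|v\|^2\le\tfrac18\|v\|_1+\tfrac18\|v\|_1=o/2.$$
So on the compact set where $\max_jo_j\ge1/6$, the function $o-\frac32\|v\|^2$ is positive wherever $Wv=0$. By compactness, (B.19) holds there for large $K$.

**Retrieval.** Choose $\eta>0$ with $\eta\|Q\|\le1/2$ and $\eta\|Q\|^2\le1/2$. Put $\Xi=(I-\eta Q)^{1/2}$, and use Remark 2.1 with $P_0=\kappa$. Every query has the form $\Xi p$ with $p\in\mathbb R^n$. Its image is $\Xi p^+$, where $p^+$ is the Euclidean projection of $p-\eta Qp$ onto $\Sigma$.

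Since $Qc=-c$, each $c\in\mathcal C$ is fixed and has $\kappa$ active patterns. The map $p\mapsto p^+$ is $\frac32$-Lipschitz. So if $\|p-c\|\le r_1/2$, then (B.19) applies to $p^+$. With $v=p-c$ and $v^+=p^+-c$, the projection inequality gives
$$\begin{aligned}\|v^+\|^2+\|p^+-p\|^2-\|v\|^2&\le-2\eta\langle Qp,v^+\rangle\\&\le-\eta\|v^+\|^2+\|p^+-p\|^2+\eta^2\|Q\|^2\|v^+\|^2.\end{aligned}$$
Thus $(1+\eta/2)\|v^+\|^2\le\|v\|^2$, and the iterates converge to $c$.

The singular values of $\Xi$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. So each memory $\Xi c$ attracts a ball of radius $r_1/4$, and the memories have diameter at most $2\sqrt\kappa$. They are $\rho$-stored with $\rho=\sqrt\delta/64$. ∎

## C Auxiliary Theoretical Background

The constants in this appendix are absolute.

**Fact C.1** [Davidson and Szarek, 2001]. Let $G$ be an $n\times k$ matrix of independent standard Gaussians, with $n\ge k$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt k+t$ of $\sqrt n$.

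**Fact C.2** [Vaaler, 1979]. The intersection of $[-\frac12,\frac12]^n$ with a $k$-dimensional linear subspace has $k$-dimensional volume at least $1$.

**Fact C.3 (Dual Sudakov Inequality)** [Pajor and Tomczak-Jaegermann, 1986]. Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^d$, and let $g$ be a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp\big(C(\mathbb E\|g\|_*/\varepsilon)^2\big)$ sets of $\|\cdot\|_*$-diameter at most $\varepsilon$.

**Fact C.4** [Berinde et al., 2008]. For $1\le s\le n/4$, there is a binary matrix $A$ with $n$ columns, at most $Cs\log(n/s)$ rows and at most $C\log(n/s)$ ones per column, with the following property. If $Av=0$ and $|\mathcal I|\le s$, then $\sum_{i\in\mathcal I}|v_i|\le\frac18\|v\|_1$.
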